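# First-Order Regret of Arbitrary Rules in Exponential-Family Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Setup

There are $N$ independent arms. Arm $j$ produces iid rewards $X^j(1),X^j(2),\dots$ with unknown mean $\theta_j$. An integer $m$ with $1\le m<N$ is fixed. At each time a *rule* $\Phi$ picks $m$ distinct arms, using past rewards and possibly randomization, and observes the next reward of each. Write $T^j(t)$ for the number of plays of arm $j$ up to time $t$. We assume throughout:

A1. The reward laws belong to a known one-parameter natural exponential family, indexed by the mean, which ranges over an open interval $\Theta$.

Bernoulli, Poisson, exponential and known-variance Gaussian rewards are examples. If $v(\theta)$ is the variance, the Kullback–Leibler number is

$$I(\theta,\lambda)=\int_\theta^\lambda \frac{s-\theta}{v(s)}\,ds. \tag{1}$$

Order the means of a configuration $C=(\theta_1,\dots,\theta_N)$ as $\theta_{(1)}\ge\dots\ge\theta_{(N)}$, and put $\beta=\beta(C)=\theta_{(m)}$. An arm is *best*, *border* or *worst* according as its mean is above, equal to or below $\beta$. This partition is the *type* of $C$. Let $W(C)$ be the set of worst arms, and let $\Delta_j=\beta-\theta_j$. Playing the set $U$ instead of the $m$ largest means loses

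$$\sum_{j\in U}(\beta-\theta_j)^+ +\sum_{j\notin U}(\theta_j-\beta)^+ . \tag{2}$$

A set with no loss is *optimal*. The regret $R(t,C,\Phi)$ is the expected total loss up to time $t$.

One would like to minimize the regret at every $C$ at once. Anantharam and Varaiya [1] begin with this problem and note that it has no solution. They narrow the competition to *adaptive* rules, for which $R=o(t)$ at every $C$. Following Lai and Robbins [3], they then narrow it to *uniformly good* rules, for which $R=o(t^a)$ for all $a>0$ and all $C$. In this last class the least possible regret is asymptotically $c^*(C)\log t$, where [1–3]

$$c^*(C)=\sum_{j\in W(C)}\frac{\Delta_j}{I(\theta_j,\beta)}. \tag{3}$$

Two questions remain. What can the excluded rules achieve? And how much of (3) survives when no rule is excluded?

To compare arbitrary rules, define the *profile* of $\Phi$ by

$$\alpha_\Phi(C)=\limsup_{t\to\infty}\frac{\log(1+R(t,C,\Phi))}{\log t},\qquad c_\Phi(C)=\limsup_{t\to\infty}\frac{R(t,C,\Phi)}{\log t}. \tag{4}$$

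It records the exponent where regret is polynomial and the constant where regret is logarithmic.

Theorems 3 and 4 answer the first question. Up to Lebesgue null sets of configurations, they determine all attainable profiles and all Pareto optimal ones. No continuity of the profile is assumed.

Theorems 5 and 6 address the second question when the means are drawn independently from a common density.

- For $m=1$, the largest possible probability of a configuration with regret $o(\log t)$ is exactly $(1-1/N)^{N-1}$.
- As $\min(m,N-m)\to\infty$, this probability is asymptotic to $\sqrt{N/(2\pi m(N-m))}$.
- In the same limit, for a density that is continuous and positive on its compact interval of support, the efficiency $c^*/c_\Phi$ of *any* rule, truncated at any fixed level, has mean at most $1+o(1)$. A rule can therefore divide the regret (3) by $k$ with probability at most $1/k+o(1)$. This is asymptotically attained for every integer $k$.

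Thus, with many plays and many idle arms, the bound (3) holds on average without the hypothesis that the rule is uniformly good. With one play it does not.

## Attainable profiles

Several parts of this picture are known. Salomon, Audibert and El Alaoui [7] showed, for $m=1$, that allowing one exponent $a$ at all configurations multiplies the lower bound by $1-a$. Agrawal, Teneketzis and Anantharam [4] and Graves and Lai [5] require good performance only on a prescribed set of configurations. They obtain a linear program, which corresponds below to exponents taking only the values $0$ and $1$. Suitable prior knowledge can even give bounded regret [11, 12]. Lattimore [8] found, up to constant factors, the Pareto frontier of the worst-case regrets against the individual arms. Fan and Glynn [9] relate expected regret to its tail. Here the exponent may vary arbitrarily with the configuration, and the constants are exact.

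Call $C'$ an *alternative* to $C$ if it agrees with $C$ outside $W(C)$ and $\theta'_j>\beta(C)$ for some $j\in W(C)$. Let $A(C)$ be the set of alternatives. An *allocation* at $C$ is a vector $x\in[0,\infty)^N$ that vanishes outside $W(C)$. Its cost and its information against $C'$ are

$$\Delta\cdot x=\sum_j\Delta_jx_j,\qquad I_x(C,C')=\sum_jx_jI(\theta_j,\theta_j').$$

The lower bound is the change of measure of [3], in the form used in [10].

**Theorem 1.** Suppose A1 holds. Let $\Phi$ be any rule, and let $c_\Phi(C)<\infty$. Then there is an allocation $x$ at $C$ with $\Delta\cdot x\le c_\Phi(C)$ and

$$I_x(C,C')\ge 1-\alpha_\Phi(C')\quad\text{for every } C'\in A(C). \tag{5}$$

*Proof.* By (2), $R\ge\sum_{j\in W(C)}\Delta_jE_CT^j(t)$. Along some sequence of times, $E_CT^j(t)/\log t$ therefore converges to a limit $x_j$ for every worst arm, and $\Delta\cdot x\le c_\Phi(C)$.

Let $C'\in A(C)$. A set that is optimal for $C$ contains a border arm and no worst arm, so it is not optimal for $C'$. Let $B$ be the event that more than half of the first $t$ selections are optimal for $C$. Markov's inequality gives $P_C(B)\to1$ and $P_{C'}(B)\le t^{\alpha_\Phi(C')-1+o(1)}$. The chain rule and the data processing inequality for relative entropy give

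$$\sum_jE_CT^j(t)\,I(\theta_j,\theta'_j)\ge P_C(B)\log\frac1{P_{C'}(B)}-\log2 .$$

Divide by $\log t$ and pass to the limit along the chosen sequence. ∎

We next construct a rule that matches (5). Its data are a nonempty set $D\subset\Theta^N$, a function $\alpha:D\to[0,1]$, and an allocation $x(C)$ for each $C\in D$. They are subject to two conditions.

A2. $D$ is a countable union of compact sets, on each of which $\alpha$ and $x$ are continuous.

A3. $I_{x(C)}(C,C')\ge1-\alpha(C')$ whenever $C,C'\in D$ and $C'\in A(C)$.

The rule estimates the configuration and follows the allocation of its estimate, as in [4, 6]. It copes with discontinuities by confining the estimate to a slowly growing compact set, a device from hypothesis testing [13].

The configurations of one type form a countable union of compact sets. By A2 we can therefore write $D=\bigcup_kD_k$, where the $D_k$ are nonempty, compact and increasing, and on each $D_k$ the functions $\alpha,x$ are continuous and the type is locally constant. Distances are in the maximum norm.

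**Lemma.** For each $k$ there is $\delta_k\in(0,1/k]$ such that the following hold for all $G=(g_1,\dots,g_N)$ and $C$ in $D_k$.

(i) If $|G-C|\le3\delta_k$, then $G$ and $C$ have the same type and $|x(G)-x(C)|\le1/k$.

(ii) Suppose some set is optimal for $G$ but not for $C$. Let $J\subset W(G)$ satisfy $|g_j-\theta_j|\le3\delta_k$ for all $j\notin J$. If $|z-G|\le2\delta_k$, then $z\in\Theta^N$ and

$$\sum_{j\in J}\Big(x_j(G)+\frac1k\Big)I(z_j,\theta_j)\ge1-\alpha(C)+\delta_k. \tag{6}$$

*Proof.* By compactness, (i) and the inclusion $z\in\Theta^N$ hold for all small $\delta_k$. Suppose (6) fails for a sequence of values of $\delta_k$ tending to zero. Pass to a subsequence along which $J$ and the two types are constant and the configurations converge. The limits, again called $G$ and $C$, have these same types. They agree outside $J$, and

$$\sum_{j\in J}\Big(x_j(G)+\frac1k\Big)I(g_j,\theta_j)\le1-\alpha(C). \tag{7}$$

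Let $U$ be optimal for $G$ but not for $C$. There are $i\in U$ and $j\notin U$ with $\theta_j>\theta_i$. Since $i\notin W(G)$, we have $\theta_i=g_i\ge\beta(G)\ge g_j$. Hence $\theta_j\ne g_j$, so $j\in J$ and $C\in A(G)$. By A3 the left side of (7) is at least $1-\alpha(C)+I(g_j,\theta_j)/k$, a contradiction. ∎

Write $\ell=\log t$. Let $k=k(t)$ increase to infinity so slowly that, for all large $t$,

$$\delta_k\ge\ell^{-1/8},\qquad x_j+1\le\ell\ \text{ on } D_k\text{ for every } j. \tag{8}$$

Put $\delta=\delta_{k(t)}$, and fix a finite $\delta_k$-net in each $D_k$. At time $t$, let $T^j=T^j(t-1)$ and let $z$ be the vector of sample means. The first selection is arbitrary. Later selections are made as follows, with any remaining choices resolved in a fixed order.

1. If some arm has $T^j<\sqrt\ell$, select a set containing it. Otherwise let $G$ be the point of the net in $D_k$ nearest to $z$, and use step 2 or step 3.

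2. Suppose $|z-G|>2\delta$.

   (a) If some arm has $T^j<\ell^2$, select a set containing it.

   (b) Otherwise select the $m$ arms with the largest sample means.

3. Suppose $|z-G|\le2\delta$.

   (a) If some $j\in W(G)$ has $T^j<(x_j(G)+1/k)\ell$, take a set optimal for $G$ and replace one of its border arms by $j$.

   (b) Otherwise select a set optimal for $G$ that contains the least played arm outside $W(G)$.

**Theorem 2.** Suppose A1–A3 hold. This rule is adaptive on all of $\Theta^N$, and at every $C\in D$,

$$R(t,C,\Phi)\le\big(\Delta\cdot x(C)+o(1)\big)\log t+O\big(t^{\alpha(C)}\big). \tag{9}$$

*Proof.* Fix $C\in D$. We ignore the finitely many times at which (8) fails or $C\notin D_k$. Below, $\kappa$ denotes constants that depend on $C$ and $N$.

Let $\bar X^j_n$ be the mean of the first $n$ rewards of arm $j$, and put $I(y,\theta)=0$ for $y\notin\Theta$. Chernoff's bound gives

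$$P\{nI(\bar X^j_n,\theta_j)>u\}\le2e^{-u}. \tag{10}$$

For small $\varepsilon$ it also gives, after summing over $n$,

$$P\{|\bar X^j_n-\theta_j|>\varepsilon\text{ for some } j\text{ and some } n\ge n_0\}\le\kappa\varepsilon^{-2}e^{-n_0\varepsilon^2/\kappa}. \tag{11}$$

Step 1 is used at most $N(\sqrt\ell+1)$ times up to time $t$, so its loss is $o(\log t)$. Call any other round *accurate* if $|z-C|\le\delta$. Call it *early* if it plays an arm with $T^j<\ell^2$. We bound the loss in three cases.

*Accurate rounds.* The net has a point within $\delta$ of $C$, so $|z-G|\le2\delta$ and $|G-C|\le3\delta$. By part (i) of the Lemma, step 3(b) loses nothing. Step 3(a) loses exactly $\Delta_j$, and it is used only while $T^j<(x_j(C)+2/k)\ell$. These rounds contribute the first term of (9).

*Inaccurate early rounds.* The times with $r\le\log t<r+1$ contain at most $N(r+1)^2$ early rounds. If one of them is inaccurate, the event in (11) occurs with $n_0=\sqrt r$ and $\varepsilon=(r+1)^{-1/8}$. The expected number of such rounds over all time is therefore at most a constant plus

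$$\sum_r\kappa(r+1)^{9/4}e^{-r^{1/4}/\kappa}<\infty.$$

*Inaccurate rounds that are not early.* By (8), these use step 2(b) or 3(b). Let $B_t$ be the event in (11) with $n_0=\ell^2$ and $\varepsilon=\ell^{-1/8}$. Since $\sum_tP(B_t)<\infty$, we may work outside $B_t$. Step 2(b) is then impossible, because every sample mean would be within $\delta$ of its true value.

In step 3(b), every arm outside $W(G)$ has $T^j\ge\ell^2$, since the round is not early. Hence $J=\{j:T^j<\ell^2\}$ lies in $W(G)$, and $|g_j-\theta_j|\le3\delta$ for $j\notin J$. Suppose the round has positive loss. Since step 3(a) was not used, (6) gives

$$\sum_{j\in J}T^jI(z_j,\theta_j)\ge(1-\alpha(C)+\delta)\ell.$$

Put $Z_j=\max_{1\le n<\ell^2}nI(\bar X^j_n,\theta_j)$. It follows that

$$\sum_jZ_j\ge(1-\alpha(C))\ell+\ell^{7/8}. \tag{12}$$

The $Z_j$ are independent. By (10), $P\{Z_j>u\}\le2\ell^2e^{-u}$, so $Ee^{(1-1/\ell)Z_j}\le1+2\ell^3$. For large $t$, the probability of (12) is thus at most

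$$e^2(1+2\ell^3)^N\,t^{\alpha(C)-1}e^{-\ell^{7/8}}\le\frac{t^{\alpha(C)}}{t\log^2t}.$$

Summing over time gives $O(t^{\alpha(C)})$. This proves (9).

Finally, let $C$ be any configuration. Steps 1, 2(a) and 3(a) are used $O(\log^2t)$ times up to time $t$. Step 1 forces every $T^j$ to infinity, so $z\to C$ almost surely. Steps 2(b) and 3(b) select a set that is optimal for a vector within $2\delta$ of $z$, so their loss per round tends to zero almost surely. Bounded convergence gives $R=o(t)$. ∎

[Note: Take $D=\Theta^N$, $\alpha=0$, and $x_j=1/I(\theta_j,\beta)$ on the worst arms. Theorem 2 then recovers the attainability of (3) under A1 at every configuration, ties included.]

We now remove A2. A *profile* is any pair of Borel functions $\alpha:\Theta^N\to[0,1]$ and $c:\Theta^N\to[0,\infty]$ with $c=\infty$ wherever $\alpha>0$. It is *attainable* if some rule has $\alpha_\Phi\le\alpha$ and $c_\Phi\le c$ almost everywhere. Null sets are ignored here as they are in the theory of superefficient estimators [14].

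Call $C$ *generic* if its means are distinct. It then has one optimal set $S$, and $A(C)$ is an open subset of the *slice* $\{C':\theta'_j=\theta_j\text{ for }j\in S\}$. Give each slice its $(N-m)$-dimensional Lebesgue measure. Call an allocation $x$ at $C$ *feasible* for $\alpha$ if

$$I_x(C,C')\ge1-\alpha(C')\quad\text{for almost every } C'\in A(C),$$

and define

$$V_\alpha(C)=\min\{\Delta\cdot x: x\text{ is feasible for }\alpha\}. \tag{13}$$

The feasible set is closed and contains the allocation $x_j=1/I(\theta_j,\beta)$. Hence the minimizers form a nonempty compact set, and $V_\alpha\le c^*$.

The set of feasible pairs $(C,x)$ is Borel by Fubini's theorem. Increasing an allocation preserves feasibility, so $V_\alpha$ is an infimum over rational allocations and is Borel. A Borel set with nonempty compact sections has a Borel selection [15, Theorem 18.18]. We may therefore choose a Borel minimizer $x(C)$.

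**Theorem 3.** Suppose A1 holds. A profile $(\alpha,c)$ is attainable if and only if $c\ge V_\alpha$ almost everywhere. In that case it is attained by a rule that is adaptive at every configuration.

*Proof.* Suppose $\Phi$ attains the profile. By Fubini's theorem, for almost every $C$ we have $\alpha_\Phi\le\alpha$ almost everywhere on $A(C)$. If $c_\Phi(C)<\infty$, the allocation of Theorem 1 is then feasible for $\alpha$. So $c\ge c_\Phi\ge V_\alpha$ almost everywhere.

Conversely, let $x$ be a Borel minimizer. By Lusin's theorem, almost all of $\Theta^N$ is covered by countably many compact sets $H_i$ of generic configurations, on each of which $\alpha$ and $x$ are continuous.

Delete a point from $H_i$ if, in one of the finitely many slices through it, it has a neighborhood that meets $H_i$ in a null set of that slice. It suffices to consider rational boxes as neighborhoods, so Fubini's theorem shows that the deleted points form a Borel null set. By inner regularity, what remains of the $H_i$ contains a set $D$ of full measure that satisfies A2.

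To check A3, let $C,C'\in D$ with $C'\in A(C)$. The point $C'$ survived in some $H_i$, and $A(C)$ is open in its slice. Hence $C'$ is a limit of points of $H_i\cap A(C)$ at which the feasibility inequality for $x(C)$ holds. By continuity on $H_i$, it holds at $C'$.

Theorem 2 now gives $\alpha_\Phi\le\alpha$ on $D$, and $c_\Phi\le V_\alpha$ on $D\cap\{\alpha=0\}$. Where $\alpha>0$ we have $c=\infty$, and there is nothing more to prove. ∎

## Admissible profiles

An attainable profile is *admissible* if every attainable profile below it, in both coordinates, equals it almost everywhere. These profiles form the Pareto frontier, at first order, of the problem with which [1] begins.

Formula (13) passes from exponents to allocations. There is also a formula in the other direction. Given Borel allocations $x(C)$ on a Borel set $F$, put

$$\alpha_x(C')=\operatorname*{ess\,sup}_{C\in F:\ C'\in A(C)}\big(1-I_{x(C)}(C,C')\big)^+ . \tag{14}$$

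The generic configurations $C$ in question lie in finitely many slices through $C'$. The essential supremum refers to the measures on those slices, and is zero over a null set. For any Borel $\alpha':\Theta^N\to[0,1]$, Fubini's theorem gives

$$x\text{ is feasible for }\alpha'\text{ a.e. on }F\quad\Longleftrightarrow\quad\alpha_x\le\alpha'\text{ a.e.} \tag{15}$$

**Theorem 4.** Suppose A1 holds. Every attainable profile lies above an admissible one. A profile $(\alpha,c)$, with $F=\{\alpha=0\}$, is admissible if and only if

(a) $c=V_\alpha$ almost everywhere on $F$, and

(b) $\alpha=\alpha_x$ almost everywhere, for every Borel $x$ that minimizes (13) almost everywhere on $F$.

*Proof.* All comparisons are almost everywhere. Let $(\alpha,c)$ be admissible. By Theorem 3, we can lower $c$ to $V_\alpha$ on $F$ and keep attainability, which gives (a). For $x$ as in (b), (15) shows that $\alpha_x\le\alpha$ and that $(\alpha_x,c)$ is attainable. This gives (b).

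Now assume (a) and (b). The profile is attainable by Theorem 3. Let $(\alpha',c')\le(\alpha,c)$ be attainable, and let $x$ be a Borel minimizer for $\alpha'$, restricted to $F$. It is feasible for $\alpha$, and $\Delta\cdot x\le c'\le c=V_\alpha$ on $F$. So it is a minimizer for $\alpha$, and $c'=c$ on $F$. By (b) and (15), $\alpha=\alpha_x\le\alpha'$. Thus $\alpha'=\alpha$, and $c'=c=\infty$ outside $F$.

For the first assertion, fix a probability measure $\mu$ equivalent to Lebesgue measure, and give a profile the score $\int(\alpha+\arctan c)\,d\mu$. Starting from the given profile, choose decreasing attainable profiles $(\alpha_n,c_n)$. Require the score of the $n$th to be within $1/n$ of the infimum over attainable profiles below its predecessor. Their limit $(\alpha,c)$ is a profile.

At almost every $C$ with $c(C)<\infty$, the minimizers for $\alpha_n$ are bounded. Any limit point of them is feasible for $\alpha$ and costs at most $c(C)$. So $(\alpha,c)$ is attainable. No attainable profile below it has a smaller score, so it is admissible. ∎

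For an example, take Gaussian rewards of unit variance with $\Theta=\mathbb R$. Fix a favored set $S$ of $m$ arms and a number $0<s<1$. Let $r(C)$ count the arms outside $S$ that beat the weakest member of $S$. Put $\alpha=0$ when $r=0$, and $\alpha=(1-sr)^+$ when $r\ge1$. Put $c=V_\alpha$ where $\alpha=0$.

When $r=0$, the alternatives with $r=1$ force $x_j\ge2s/\Delta_j^2$ for every worst arm. Equality is feasible, so it gives the unique minimizer, and $c=sc^*$. In (14), send the means of the $r$ outsiders to $-\infty$. The information then tends to $sr$, which verifies (b). Thus it is admissible to pay a fraction $s$ of (3) when $S$ is optimal, and to accept the exponent $(1-sr)^+$ when $r\ge1$.

## The logarithmic bound without restrictions on the rule

We now ask how large the set of configurations on which a rule beats (3) can be.

A4. The means $\theta_1,\dots,\theta_N$ are drawn independently from a density $p$ on $\Theta$.

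From here on, $P$ and $E$ refer to this draw. The rule may depend on $p$, $N$ and $m$. The limits in (4) are always taken first. It is convenient to use the uniform variables $u_j=\int_{-\infty}^{\theta_j}p$. Put

$$s(N,m)=\sup_\Phi P\{c_\Phi(C)=0\},\qquad b(N,m)=\binom Nm\Big(\frac mN\Big)^m\Big(1-\frac mN\Big)^{N-m}.$$

**Theorem 5.** Suppose A1 and A4 hold. Some adaptive rule has $P\{c_\Phi=0\}\ge b(N,m)$. Moreover,

$$s(N,1)=b(N,1)=\Big(1-\frac1N\Big)^{N-1},$$

and, as $\min(m,N-m)\to\infty$,

$$s(N,m)\sim b(N,m)\sim\sqrt{\frac N{2\pi m(N-m)}}.$$

*Proof.* Let $F$ be the event that exactly $m$ of the $u_j$ exceed $1-m/N$. It has probability $b(N,m)$, and no alternative to a point of $F$ lies in $F$. With $\alpha=0$ on $F$ and $\alpha=1$ elsewhere, $V_\alpha=0$ on $F$. Theorem 3 gives the first assertion. This is the familiar advantage of knowing a level that separates the optimal arms from the rest; compare [11].

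For the upper bounds, work in the coordinates $u$. By inner regularity it suffices to bound $P(F)$ for a compact set $F$ of generic points at which $c_\Phi=0$. By Theorem 1, no point of $F$ is an alternative to another.

For each $m$-set $S$, take the points of $F$ whose optimal set is $S$, and let $B_S$ be their projection onto the coordinates in $S$. Then

$$\text{for } u\in F,\qquad u_S\in B_S\iff S\text{ is optimal for }u. \tag{16}$$

Indeed, if $u_S\in B_S$ and $S$ is not optimal for $u$, then $u$ is an alternative to a point of $F$.

*One play.* Let $H_j(y)$ be the length of $[0,y]\setminus B_j$, and let $g_j=H_j(1)$. The indicator of $B_j$ is $1-H_j'$ almost everywhere, and $H_j(y)\le y\wedge g_j$. By (16),

$$P(F)\le\sum_j\int_0^1(1-H_j')\prod_{i\ne j}H_i\,dy\le\Psi(g),$$

where

$$\Psi(g)=\int_0^1\sum_j\prod_{i\ne j}(y\wedge g_i)\,dy-\prod_ig_i .$$

Put $Q(y)=\prod_{i\ge3}(y\wedge g_i)$ and $Q_1(y)=\sum_{l\ge3}\prod_{i\ge3,\,i\ne l}(y\wedge g_i)$. Then $Q'\le Q_1$ almost everywhere. For $g_1<g_2$,

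$$\begin{aligned}(\partial_1-\partial_2)\Psi&=\int_{g_1}^{g_2}(Q+yQ_1)\,dy+(g_2-g_1)\Big(\int_{g_2}^1Q_1\,dy-Q(1)\Big)\\&\ge g_2Q(g_2)-g_1Q(g_1)-(g_2-g_1)Q(g_2)\\&=g_1\big(Q(g_2)-Q(g_1)\big)\ge0.\end{aligned}$$

Since $\Psi$ is symmetric, moving two coordinates toward each other with their sum fixed never decreases it. Finitely many such moves make all coordinates equal to their average $\bar g$. Hence

$$\Psi(g)\le N\bar g^{N-1}(1-\bar g)\le(1-1/N)^{N-1}.$$

*Many plays.* Put $\sigma^2=m(N-m)/N$, which tends to infinity. Define $q$ by $Nq=m+\sigma^{7/4}$. Since $\sigma^2\le\min(m,N-m)$, both $Nq(1-q)$ and $m(1-q)$ are asymptotic to $\sigma^2$.

Generate the $u_j$ from independent variables as follows. Let $\xi_j$ be Bernoulli with parameter $q$, let $u_j^+$ be uniform on $(1-q,1)$, and let $u_j^-$ be uniform on $(0,1-q)$. Take $u_j=u_j^+$ if $\xi_j=1$, and $u_j=u_j^-$ otherwise. Write $|\xi|=\sum_j\xi_j$. Chebyshev's inequality gives $P\{|\xi|<m\}=O(\sigma^{-3/2})$.

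Condition on $u^+$. Let $f(\xi)$ indicate that $u_S^+\in B_S$ for some $S\subset\{j:\xi_j=1\}$. This function is increasing. Call $j$ *pivotal* if $\xi_j=1$ and changing $\xi_j$ to zero changes $f$. If $u\in F$ and $|\xi|\ge m$, then (16) shows that all $m$ optimal arms are pivotal.

Conditioning on the other coordinates gives the identity behind Russo's formula [16]:

$$E[f(\xi)(\xi_j-q)]=(1-q)\,P\{j\text{ is pivotal}\}.$$

Sum over $j$ and average over $u^+$. This yields

$$m\,P(F\cap\{|\xi|\ge m\})\le\frac{E(|\xi|-Nq)^+}{1-q}\sim\frac{\sigma}{\sqrt{2\pi}\,(1-q)},$$

by the central limit theorem and uniform integrability. Thus $P(F)\le(1+o(1))/(\sigma\sqrt{2\pi})$. Stirling's formula gives the same asymptotic value for $b(N,m)$. ∎

Theorem 5 concerns the order $\log t$. For the constant we add one condition.

A5. The density $p$ is continuous and positive on a compact interval in $\Theta$, and is zero elsewhere.

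The *efficiency* of a rule at a generic configuration is $e=c^*(C)/c_\Phi(C)\in[0,\infty]$. It equals one for the rules of [1–3]. It is zero wherever $\alpha_\Phi>0$.

**Theorem 6.** Suppose A1, A4 and A5 hold, and let $\min(m,N-m)\to\infty$.

(a) For fixed $0\le a<1$ and $0<K<\infty$, uniformly over all rules,

$$E\big[\min\{(1-a)e,K\}-1\big]^+\le P\{\alpha_\Phi>a\}+o(1). \tag{17}$$

In particular,

$$E\min(e,K)\le1+o(1),\qquad P\{e\ge K\}\le\frac1K+o(1). \tag{18}$$

(b) For every integer $k\ge1$ there are adaptive rules whose efficiency converges in law to a variable that equals $k$ with probability $1/k$ and is zero otherwise.

So a gain in mean efficiency must be paid for by at least as large a probability of polynomial regret.

[Remark: The growth condition is necessary. If $\min(m,N-m)$ stays bounded, then $b(N,m)$ stays away from zero. The rule of Theorem 5 then violates (18) for large $K$.]

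The idea of the proof is to promote worst arms, one at a time, to just above the border. With suitable probabilities this nearly preserves the law of the configuration. By Theorem 1, a configuration of efficiency $e$ needs on average about $e$ promotions or more to reach another configuration with subpolynomial regret. Kac's recurrence argument [17] bounds the mean of this return time.

*Proof.* Below, $\kappa$ denotes constants that depend only on $p$ and the reward family. Put

$$L=\big\lfloor(\log\min(m,N-m))^{1/5}\big\rfloor,\qquad h=\frac{\sqrt L}N,\qquad Z=\sum_{L\le i\le(N-m)/L}\frac1i .$$

Then $L\to\infty$, $Z\sim\log(N-m)$ and $L^4=o(Z)$. Say that the arm of rank $m+i$ has *depth* $i$.

*Typical configurations.* Fix an integer $n$. The spacings $u_{(i)}-u_{(i+1)}$ are jointly distributed as $\eta_i/(\eta_0+\dots+\eta_N)$, where the $\eta_i$ are independent standard exponentials. By the strong law there is a deterministic $\varepsilon\to0$ such that, with probability tending to one, $C$ is generic and

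$$\Big|\frac Ni\big(u_{(m)}-u_{(m+i)}\big)-1\Big|\le\varepsilon\quad\text{for } \frac L2\le i\le N-m, \tag{19}$$

$$u_{(m)}-u_{(m+1)}\ge\frac1{LN},\qquad u_{(m-n)}-u_{(m)}\le\varepsilon h,\qquad u_{(m)}+2h<1. \tag{20}$$

Call such configurations *typical*. The estimates below are uniform over them.

By (1) and A5, $I(\theta,\lambda)$ is within constant factors of $(\theta-\lambda)^2$ on a neighborhood of the support of $p$. It is asymptotic to $(\theta-\lambda)^2/(2v(\lambda))$ as $\theta-\lambda\to0$. For an arm $j$ of depth $i$ with $L/2\le i\le(N-m)/L$, we obtain

$$\Delta_j\sim\frac i{Np(\beta)},\qquad\frac{\Delta_j}{I(\theta_j,\beta)}\sim\frac{2v(\beta)p(\beta)N}i. \tag{21}$$

The depths below $L$ contribute at most $\kappa L^2N$ to (3). The depths above $(N-m)/L$ contribute at most $\kappa N\log L$. Hence

$$c^*(C)\sim2v(\beta)p(\beta)NZ. \tag{22}$$

*A nearly stationary chain.* Define a Markov chain on configurations. Choose a depth $i\in[L,(N-m)/L]$ with probability $1/(iZ)$. Give the arm of that depth a new $u$-value, uniform on $(u_{(m)},u_{(m)}+h)$. If that value is not below one, leave the configuration unchanged. Let $C_0,C_1,\dots$ be this chain, started from the prior.

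Consider the ways in which a point $u'$ can be reached in one step. The promoted arm can be any arm with $0<u'_j-u'_{(m+1)}<h$. Let $M(u')$ be the number of these. If the promoted arm had depth $i$, its old value can be anywhere between $u'_{(m+i+1)}$ and $u'_{(m+i)}$. So the law of $C_1$ has density at least

$$\varphi(u')=\frac{M(u')}{h}\sum_{L\le i\le(N-m)/L}\frac{u'_{(m+i)}-u'_{(m+i+1)}}{iZ}$$

with respect to the prior.

Under the prior, $M/(Nh)\to1$ in probability, because $Nh\to\infty$ and $Nh=o(m)$. Also $\sum_i\eta_{m+i}/(iZ)$ has mean one and variance tending to zero. Therefore $\varphi\to1$ in probability. The total variation distance between the laws of $C_0$ and $C_1$ is at most $E(1-\varphi)^+=o(1)$. By the Markov property, the laws of $C_0,\dots,C_n$ are all within $o(1)$ of one another.

Let $F=\{\alpha_\Phi\le a\}$, and let $\rho$ be the first $r\ge1$ with $C_r\in F$. Then

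$$\begin{aligned}E[\rho\wedge n;\ C_0\in F]&=\sum_{r=0}^{n-1}P\{C_0\in F;\ C_1,\dots,C_r\notin F\}\\&=\sum_{r=0}^{n-1}P\{C_{n-r}\in F;\ C_{n-r+1},\dots,C_n\notin F\}+o(1)\\&\le1+o(1),\end{aligned} \tag{23}$$

since the events in the last sum are disjoint. The error does not depend on $F$.

*The return time.* Fix a typical $C_0=C\in F$ with $e>0$, and take $x$ from Theorem 1.

After $r<n$ steps, the original top $m$ arms and the $r$ promoted arms occupy the top $m+r$ ranks. The border is then at most the original $u_{(m-n)}$. By (20), the next promoted value exceeds the original $u_{(m)}$ by at most $2h$, and so is below one.

Once $L>2n$, the next arm chosen is a worst arm of $C$ that has not yet been moved. Its current depth exceeds its original depth $i$ by an amount between $0$ and $r$. Hence $L/2\le i\le(N-m)/L$, and its conditional probability of being chosen is at most $1/(iZ)$.

If arm $j$ is moved to $\theta_j'$ at step $r+1$, put $Y_{r+1}=x_jI(\theta_j,\theta'_j)$. Since $h=o(i/N)$, we have $I(\theta_j,\theta_j')\sim\Delta_j^2/(2v(\beta))$. By (21) and (22),

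$$E[Y_{r+1}\mid C_0,\dots,C_r]\le(1+o(1))\frac{\Delta\cdot x}{2v(\beta)p(\beta)NZ}\le\frac{1+o(1)}e .$$

Each of $C_1,\dots,C_n$ is an alternative to $C$. On $\{\rho\le n\}$, (5) therefore gives $Y_1+\dots+Y_\rho\ge1-a$. Summing conditional expectations up to time $\rho\wedge n$ yields

$$(1-a)\,P\{\rho\le n\mid C\}\le\frac{1+o(1)}e\,E[\rho\wedge n\mid C].$$

Also $P\{\rho>n\mid C\}\le E[\rho\wedge n\mid C]/n$. These two probabilities add to one. With $e'=\min\{(1-a)e,K\}$, and using $\rho\ge1$, we conclude that

$$\max(1,e')\le\Big(1+\frac Kn+o(1)\Big)E[\rho\wedge n\mid C].$$

This also holds when $e=0$. Integrate over the typical points of $F$ and apply (23). Since $e'$ is bounded and vanishes outside $F$,

$$P(F)+E(e'-1)^+\le1+\frac Kn+o(1).$$

As $n$ is arbitrary, (17) follows. For (18), take $a=0$ and use

$$\min(e,K)\le\mathbf 1\{\alpha_\Phi=0\}+[\min(e,K)-1]^+,$$

followed by Markov's inequality.

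*Proof of (b).* Take $n=k$ in the definition of a typical configuration. Divide the axis of means into cells $[\gamma,\gamma+h)$, with a uniformly random shift of the grid. Let $\gamma(C)$ be the left end of the cell containing $\beta(C)$. Let $\chi(C)$ be the number of arms with $\theta_j\ge\gamma(C)$, taken modulo $k$.

Call a typical $C$ *stable* if $\theta_{(m-k)}$ lies in the same cell as $\beta$, and no arm of depth less than $L$ is within $1/(LN)$ of $\gamma=\gamma(C)$. For a given typical $C$, the shift violates these conditions with probability at most $\kappa\varepsilon+2/\sqrt L$. We can therefore fix a shift for which stability has probability $1-o(1)$. Let $F$ consist of the stable configurations with one fixed value of $\chi$, chosen so that $P(F)\ge1/k-o(1)$.

On $F$, use the allocation

$$x_j=\frac1{kI(\theta_j,\gamma)}\quad(\theta_j<\gamma),\qquad x_j=\frac1{I(\theta_j,\gamma)}+\frac1{I(\theta_j,\beta)}\quad(\gamma<\theta_j<\beta).$$

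At depths of at least $L$ we have $h=o(\Delta_j)$, so $\theta_j<\gamma$ and $I(\theta_j,\gamma)\sim I(\theta_j,\beta)$. There are fewer than $L$ other worst arms, and each has $\Delta_j\le\kappa L/N$ and $x_j\le\kappa(LN)^2$. Together they cost at most $\kappa L^4N=o(c^*)$. Thus $\Delta\cdot x\le(1+o(1))c^*/k$.

Suppose $C\in F$, $C'\in A(C)$ and $I_x(C,C')<1$. Every arm with mean in $(\gamma,\beta)$ under $C$ must stay in that interval under $C'$. Each arm that moves from below $\gamma$ to $\gamma$ or above contributes at least $1/k$ to $I_x$. The number $r$ of such arms is therefore at most $k-1$. It is at least one, because $C'$ is an alternative.

Now $\beta(C)\le\beta(C')\le\theta_{(m-r)}$, so stability gives $\gamma(C')=\gamma(C)$. Hence $\chi(C')=\chi(C)+r\ne\chi(C)$ modulo $k$, and $C'\notin F$.

It follows that $x$ is feasible on $F$ for the exponent that equals zero on $F$ and one elsewhere. Theorem 3 supplies an adaptive rule with $e\ge k-o(1)$ almost everywhere on $F$. Since $P(F)\ge1/k-o(1)$, the bound (18) with $K=k+1$ forces the stated limit law. ∎

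## Final remarks

Theorems 1 and 2 are pointwise. Theorems 3 and 4 ignore null sets, and we have not characterized the profiles attainable at every configuration without exception. The profile is also only a first-order description. It does not separate different rates below $\log t$, and it does not record lower limits in $t$. The rule of Theorem 2 serves to prove attainability, and no finite-time guarantee is claimed for it.

We have not found $s(N,m)$ exactly for $m>1$, and it can exceed $b(N,m)$. For $N=3$ and $m=2$, start with the event that exactly one $u_j$ is below $1/3$. Add the event that all three are below $1/3$ and exactly one is below $1/6$. No point of the union is an alternative to another, so Theorem 3 gives $s(3,2)\ge 4/9+1/72$.

## References

[1] Anantharam, V. and P. Varaiya, "Asymptotically efficient rules in multiarmed bandit problems," *Proc. 25th IEEE Conf. on Decision and Control*, Athens, 1986.

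[2] Anantharam, V., P. Varaiya and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: I.I.D. rewards," *IEEE Trans. Automat. Control*, vol. 32, 1987, 968–976.

[3] Lai, T.L. and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985, 4–22.

[4] Agrawal, R., D. Teneketzis and V. Anantharam, "Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space," *IEEE Trans. Automat. Control*, vol. 34, 1989, 258–267.

[5] Graves, T.L. and T.L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, 1997, 715–743.

[6] Combes, R., S. Magureanu and A. Proutière, "Minimal exploration in structured stochastic bandits," *Adv. Neural Information Processing Systems*, 2017.

[7] Salomon, A., J.-Y. Audibert and I. El Alaoui, "Lower bounds and selectivity of weak-consistent policies in stochastic multi-armed bandit problem," *J. Mach. Learn. Res.*, vol. 14, 2013, 187–207.

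[8] Lattimore, T., "The Pareto regret frontier for bandits," *Adv. Neural Information Processing Systems*, 2015.

[9] Fan, L. and P.W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595.

[10] Garivier, A., P. Ménard and G. Stoltz, "Explore first, exploit next: the true shape of regret in bandit problems," *Math. Oper. Res.*, vol. 44, 2019, 377–399.

[11] Bubeck, S., V. Perchet and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," *Proc. Conf. on Learning Theory*, 2013.

[12] Lattimore, T. and R. Munos, "Bounded regret for finite-armed structured bandits," *Adv. Neural Information Processing Systems*, 2014.

[13] Dembo, A. and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994, 106–117.

[14] Le Cam, L., "On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates," *Univ. California Publ. Statist.*, vol. 1, 1953.

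[15] Kechris, A.S., *Classical Descriptive Set Theory*, New York, Springer, 1995.

[16] Russo, L., "On the critical percolation probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981, 229–237.

[17] Kac, M., "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, vol. 53, 1947, 1002–1010.
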